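\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}

\title{HODLR3D with twelve neighbours: the smallest near-field stencil\\ for $N$-body problems in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HODLR3D compresses the interaction between two cubes of an octree unless they share an edge or a face. This leaves $18$ uncompressed neighbours per cube and an interaction list of length $133$. We ask how far these numbers can be lowered when the clusters need not be cubes. We construct an octree, given by an explicit integer rule, with $12$ neighbours and an interaction list of length $91$. For the Laplace kernel, with at most one particle in each grid cell, every compressed block between clusters of $m$ cells has rank $\Oh(\log m\,\log^2(m/\epsilon))$ at absolute accuracy $\epsilon$, the same order as in HODLR3D. We then prove that $12$ is optimal for quasi-uniform particles, among formats in which shape-regular clusters are indexed by a lattice and the uncompressed pairs are given by a fixed set of offsets. With fewer than $12$ neighbours, some compressed block has rank at least a constant times $m^{1/3}$. In the same class, $6$ neighbours are needed to avoid ranks of order $m^{2/3}$, and $14$ are needed for strong admissibility; both numbers are attained. The results concern block counts and the growth of ranks, and no claim is made about running times.
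\end{abstract}

\section{Introduction}\label{sec:intro}

Fast algorithms for $N$-body problems group the particles into a tree of clusters and replace most cluster-to-cluster blocks by low-rank matrices \cite{GR,H99}. The remaining pairs form the near field. They are subdivided further, and at the leaves they are kept as dense blocks. The number of near-field neighbours of a cluster therefore fixes both the number of dense blocks and the length of the interaction list.

On the cubic octree, the standard (strong) admissibility condition leaves $26$ neighbours. Weak admissibility, introduced in one dimension in \cite{HKK}, also compresses some clusters that touch. Kandappan, Gujjula and Ambikasaran \cite{KGA} bounded the ranks of the Laplace kernel between touching cubes of $m$ particles. Up to logarithms, their bounds are $m^{2/3}$ across a face, $m^{1/3}$ across an edge and $1$ across a vertex. Their format HODLR3D accordingly compresses the eight vertex neighbours and leaves $18$. They single it out as the only weakly admissible format, among those they compare, whose ranks do not grow like a power of the system size. In $d$ dimensions the same rule leaves $3^d-2^d-1$ neighbours \cite{KKA}. The recent hybrid format of \cite{KA} compresses further blocks near the leaves, where they are small, and keeps this rule on the coarser levels.

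All of these formats use cubes, but which pairs meet along an edge depends on the shape of the clusters. This suggests the following question.
\begin{quote}
\emph{If the shape of the clusters may be chosen freely, how few neighbours can be left uncompressed while all ranks remain polylogarithmic?}
\end{quote}
For formats with one set of neighbour offsets per level, we show that the answer is twelve.

The closest earlier work is of three kinds. First, Luo and Duraiswami \cite{LD} studied hexagonal and triangular trees for the fast multipole method in the plane. Second, the numbers $12$ and $14$ are familiar from convex lattice tilings. The rhombic dodecahedron has twelve face neighbours and otherwise only vertex contacts, and the truncated octahedron has fourteen neighbours in all. These cells do not nest into a tree. Third, self-affine tiles do nest, and their neighbours have been studied in detail. Fractal analogues of the rhombic dodecahedron appear among the twindragons of Bandt \cite{Bandt}; see also \cite[Lemma~2.7]{TZ}. Those tiles expand at different rates in different directions, so the associated clusters degenerate as the level rises, and the usual rank estimates do not apply. Thuswaldner and Zhang \cite{TZ} characterised a family of tiles with fourteen neighbours, and one of these does give a shape-regular octree (Section~\ref{sec:fourteen}). We know of no earlier shape-regular tree with twelve uncompressed neighbours and polylogarithmic ranks, nor of a matching lower bound for clusters of arbitrary shape.

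The contributions of this article are the following.
\begin{itemize}
\item We construct an octree with $12$ uncompressed neighbours per cluster that obeys the rank bound of HODLR3D. The parent of a cluster is computed by three integer halvings.
\item We prove that no shape-regular stencil format has fewer neighbours and polylogarithmic ranks. The clusters in this lower bound need not be convex, connected or congruent.
\item We determine the corresponding thresholds for rank $m^{1/3}$ and for strong admissibility. In particular, the value $12$ can be reached only by compressing clusters that touch.
\end{itemize}

\subsection{Main Result}

Divide space into unit cells $x+[0,1)^3$, $x\in\Z^3$, and refer to a cell by its index $x$. Each cell holds at most one particle $z_x$. For disjoint finite sets of cells $X,Y$, let $K(X,Y)$ be the matrix with entries $1/|z_x-z_y|$, indexed by the occupied cells of $X$ and $Y$. Here $|\cdot|$ is the Euclidean norm. Define
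\[
r_\epsilon(X,Y)=\min\Big\{\operatorname{rank}\tilde K:\ \sum_y\big|K(X,Y)_{xy}-\tilde K_{xy}\big|\le\epsilon\ \text{ for every row }x\Big\}.
\]
Thus $\tilde K$ must give every potential to within $\epsilon$ whenever all charges have modulus at most $1$. As in \cite[Theorem~1]{KGA}, the tolerance is absolute. The letter $C$ denotes absolute constants.

Let
\[
A=\begin{pmatrix}-2&-2&-2\\0&0&2\\1&-1&0\end{pmatrix},\qquad
\Sigma=\{0,e_1,e_2,e_3\},\qquad
S_{12}=\Sigma-\Sigma=\{0,\ \pm e_i,\ e_i-e_j\}.
\]
The set $S_{12}$ has twelve nonzero elements. Declare the \emph{children} of $a\in\Z^3$ to be the eight points of $Aa+\{0,1\}^3$. We show in Section~\ref{sec:tree} that every $x\in\Z^3$ has exactly one parent $P(x)$. The cluster of \emph{height} $k$ with label $a$ is
\[
\mathcal C_k(a)=\{x\in\Z^3: P^k(x)=a\}.
\]
We call the resulting tree the \emph{twisted octree}.

\begin{theorem}[Twelve neighbours suffice]\label{thm:upper}
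The twisted octree has the following properties.
\begin{enumerate}
\item[(a)] The clusters of height $k$ are translates of one another. Each has $m=8^k$ cells and diameter at most $3(2^k-1)$ in the maximum norm.
\item[(b)] If $a-b\in S_{12}$, then $P(a)-P(b)\in S_{12}$.
\item[(c)] Suppose that each cell holds at most one particle. If $k\ge1$, $0<\epsilon\le1/2$ and $a-b\notin S_{12}$, then
\[
r_\epsilon\big(\mathcal C_k(a),\mathcal C_k(b)\big)\le C\log m\,\log^2(m/\epsilon).
\]
The factor $\log m$ can be omitted for all but eight values of $a-b$.
\end{enumerate}
\end{theorem}

The lower bound concerns a single level of a tree, in the following class.

\begin{definition}\label{def:stencil}
Let $\kappa\ge1$, $n\ge1$ and $\Omega\subseteq\Z^3$. A \emph{$\kappa$-regular clustering of width $n$} is a map $f:\Omega\to\Gamma$ such that $\Gamma\subset\R^3$ is a lattice whose distinct points are at least $1/\kappa$ apart, and
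\[
|f(x)-x/n|\le\kappa\qquad(x\in\Omega).
\]
Its clusters are the sets $f^{-1}(a)$, $a\in\Gamma$. A \emph{stencil} is a finite set $S\subset\Gamma$ with $0\in S=-S$; it has $|S|-1$ \emph{neighbours}. Two clusters with labels $a,b$ are \emph{admissible} if $a-b\notin S$.
\end{definition}

A cluster of width $n$ has $m=\Oh(\kappa^3n^3)$ cells. The cubic octree is the case $f(x)=\lfloor x/n\rfloor$, and Section~\ref{sec:powers} shows that each level of the twisted octree is $6$-regular. Say that two cells $x,y$ \emph{touch} if $\|x-y\|_\infty\le1$.

\begin{theorem}[Twelve neighbours are necessary]\label{thm:lower}
For every $\kappa\ge1$ there is $c>0$ with the following property. Let $\Omega=\{0,\dots,M\}^3$ with $M\ge15\kappa n$, and let each cell of $\Omega$ hold exactly one particle. Take any $\kappa$-regular clustering of $\Omega$ of width $n$, any stencil with $s$ neighbours, and $\epsilon\le1/20$.
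\begin{enumerate}
\item[(a)] If $s<6$, some admissible pair of clusters has $r_\epsilon\ge cn^2$.
\item[(b)] If $s<12$, some admissible pair of clusters has $r_\epsilon\ge cn$.
\item[(c)] If $s<14$, some admissible pair of clusters contains two cells that touch.
\end{enumerate}
\end{theorem}

In a tree with a bounded ratio between successive widths, the coarsest level that satisfies $M\ge15\kappa n$ has $n$ of order $N^{1/3}$, where $N=|\Omega|$. The ranks in (a) and (b) are then at least of order $N^{2/3}$ and $N^{1/3}$. All three thresholds are attained, as Table~\ref{tab:thresholds} shows.

\begin{table}[ht]
\centering
\caption{Number of uncompressed neighbours in the class of Definition~\ref{def:stencil}}\label{tab:thresholds}
\begin{tabular}{lccl}
\toprule
Requirement on admissible pairs & Cubes & Minimum & Attained by\\
\midrule
rank $m^{1/3}$ up to logarithms & $6$ & $6$ & cubes \cite{KGA}\\
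polylogarithmic rank & $18$ & $12$ & Theorem~\ref{thm:upper}\\
well separated & $26$ & $14$ & \cite{TZ}; Proposition~\ref{prop:strong}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline of the article}

Section~\ref{sec:prelim} sets up the tree and recalls the tools we use. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. Section~\ref{sec:matrix} describes the resulting hierarchical matrix, a binary variant, and a strongly admissible tree in every dimension.

\section{Preliminaries}\label{sec:prelim}

\subsection{Construction of tree}\label{sec:tree}

Write $x=Aa+d$ with $d\in\{0,1\}^3$. In coordinates,
\[
x_1=-2(a_1+a_2+a_3)+d_1,\qquad x_2=2a_3+d_2,\qquad x_3=a_1-a_2+d_3 .
\]
Put $p=\lfloor x_1/2\rfloor$ and $q=\lfloor x_2/2\rfloor$. The first two equations say that $a_1+a_2+a_3=-p$ and $a_3=q$. The third then reads $x_3-p-q=2a_1+d_3$. So $x$ has exactly one parent, namely
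\begin{equation}\label{eq:parent}
P(x)=(t,\,-p-q-t,\,q),\qquad t=\Big\lfloor\frac{x_3-p-q}{2}\Big\rfloor .
\end{equation}
Siblings form an ordinary $2\times2\times2$ block of labels. However, adjacent columns of blocks are offset by one unit, and the labels of the next level are taken in a different basis.

Formula \eqref{eq:parent} factors as $P=\psi\circ\phi_2\circ\phi_1$. Here $\phi_i$ replaces the coordinate $x_i$ by $\lfloor x_i/2\rfloor$, and $\psi$ sends $(p,q,x_3)$ to the right-hand side of \eqref{eq:parent}. Each of the three maps is two-to-one from $\Z^3$ onto $\Z^3$.

\begin{lemma}\label{lem:halving}
Let $g$ be one of $\phi_1,\phi_2,\psi$. If $x-y\in S_{12}$, then $g(x)-g(y)\in S_{12}$.
\end{lemma}

\begin{proof}
Two points differ by an element of $S_{12}$ exactly when they lie in a common translate of $\Sigma$. It therefore suffices to show that $g$ maps every set $x+\Sigma$ into a translate of $\Sigma$. Clearly $\phi_i(x+\Sigma)\subseteq\phi_i(x)+\Sigma$. For $\psi$ and $x=(p,q,x_3)$, the increments $\psi(x+e_i)-\psi(x)$ for $i=1,2,3$ are
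\[
\begin{array}{llll}
-e_1,& e_3-e_1,& 0&\quad\text{if $x_3-p-q$ is even},\\
-e_2,& e_3-e_2,& e_1-e_2&\quad\text{if $x_3-p-q$ is odd}.
\end{array}
\]
Together with $0$, they lie in $\Sigma-e_1$ in the first case and in $\Sigma-e_2$ in the second.
\end{proof}

The cubic parent map $x\mapsto\lfloor x/2\rfloor$ also preserves $S_{12}$. But cubes at offset $(1,1,0)\notin S_{12}$ share an edge. The purpose of the twist $\psi$ is to remove all such contacts.

\subsection{Powers of the expansion matrix}\label{sec:powers}

Let
\[
Q=2A^{-1}=\frac12\begin{pmatrix}-1&-1&2\\-1&-1&-2\\0&2&0\end{pmatrix}.
\]
Table~\ref{tab:powers} lists the action of its powers on three row vectors $\ell$. These vectors form a basis, so $Q^4=I$. Hence $A^4=16I$, and the clusters do not degenerate as the height grows. The last column of the table is
\[
h(\ell)=\sum_{j\ge1}\|\ell A^{-j}\|_1=\frac{8\|\ell Q\|_1+4\|\ell Q^2\|_1+2\|\ell Q^3\|_1+\|\ell Q^4\|_1}{15}.
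\]

\begin{table}[ht]
\centering
\caption{Powers of $Q$ applied to three linear forms}\label{tab:powers}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccccc}
\toprule
$\ell=\ell Q^4$ & $\ell Q$ & $\ell Q^2$ & $\ell Q^3$ & $h(\ell)$\\
\midrule
$(1,1,1)$ & $(-1,0,0)$ & $(\frac12,\frac12,-1)$ & $(-\frac12,-\frac32,0)$ & $23/15$\\
$(0,1,0)$ & $(-\frac12,-\frac12,-1)$ & $(\frac12,-\frac12,0)$ & $(0,0,1)$ & $23/15$\\
$(0,0,1)$ & $(0,1,0)$ & $(-\frac12,-\frac12,-1)$ & $(\frac12,-\frac12,0)$ & $19/15$\\
\bottomrule
\end{tabular}
\end{table}

Up to sign, every row of every power of $Q$ appears in the table. In the operator norm induced by the maximum norm, this gives
\begin{equation}\label{eq:norms}
\|Q^j\|_\infty\le3\quad(j\in\Z),\qquad\text{and hence}\qquad\|A^j\|_\infty\le3\cdot2^j .
\end{equation}
Iterating the definition of children gives
\begin{equation}\label{eq:cluster}
\mathcal C_k(a)=A^ka+\sum_{j=0}^{k-1}A^j\{0,1\}^3 .
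\end{equation}
By \eqref{eq:norms} and \eqref{eq:cluster}, the map $f=Q^{-k}P^k$ satisfies $|f(x)-x/2^k|\le3\sqrt3$. It takes values in $Q^{-k}\Z^3$, whose points are at least $1/3$ apart. So $f$ is a $6$-regular clustering of width $2^k$.

\subsection{Two standard facts}

\begin{lemma}[Multipole expansion \cite{Greengard}; see also {\cite[Lemma~1]{KGA}}]\label{lem:multipole}
Let $|z-z_0|\le\rho<r\le|w-z_0|$. For fixed $z_0$, the multipole expansion of $1/|w-z|$ truncated at degree $p$ is a sum of $(p+1)^2$ products of a function of $w$ and a function of $z$. Its error is at most $(r-\rho)^{-1}(\rho/r)^{p+1}$.
\end{lemma}

\begin{lemma}\label{lem:brouwer}
Let $G:[0,R]^d\to\R^d$ be continuous, with $|G(w)-w|\le\beta<R/2$ for all $w$. Then the image of $G$ contains $[\beta,R-\beta]^d$.
\end{lemma}

\begin{proof}
For $u$ in the smaller cube, the map $w\mapsto u+w-G(w)$ sends $[0,R]^d$ into itself. By Brouwer's theorem it has a fixed point, and there $G(w)=u$.
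\end{proof}

\section{Rank growth of interactions in the twisted octree}\label{sec:upper}

\subsection{Which clusters can touch}

We follow the offset between two clusters down the tree. This is the neighbour-graph method for self-affine tiles \cite{Bandt,TZ}, and here it can be carried out by hand. If two clusters have offset $v=a-b$, then their $64$ pairs of children have the offsets
\begin{equation}\label{eq:childoffset}
Av+d-d',\qquad d,d'\in\{0,1\}^3 .
\end{equation}
Define the set of eight \emph{vertex offsets}
\[
V=\pm\{(1,1,-1),\ (1,-1,1),\ (-1,1,1),\ (2,0,-1)\}.
\]

\begin{lemma}\label{lem:geometry}
Let $v=a-b$.
\begin{enumerate}
\item[(i)] If $v\notin S_{12}\cup V$, then $|x-y|\ge2^k/8$ for all $k\ge0$, $x\in\mathcal C_k(a)$ and $y\in\mathcal C_k(b)$.
\item[(ii)] If $v\in V$, then exactly one of the $64$ pairs of children has its offset in $V$. The other $63$ offsets lie outside $S_{12}\cup V$.
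\end{enumerate}
\end{lemma}

\begin{proof}
Let
\[
U=\{v\in\Z^3:\ |v_1+v_2+v_3|\le1,\ |v_2|\le1,\ |v_3|\le1\}.
\]
This set has $27$ elements. It is the disjoint union of $S_{12}$ (13 elements), $V$ (8 elements) and
\[
V'=\pm\{(2,-1,0),\ (2,-1,-1),\ (3,-1,-1)\}.
\]

Suppose first that $v\notin U$. Then $|\ell v|\ge2$ for one of the three forms $\ell$ of Table~\ref{tab:powers}. By \eqref{eq:cluster},
\[
A^{-k}(x-y)=v+\sum_{j=1}^kA^{-j}\delta_j,\qquad\delta_j\in\{-1,0,1\}^3 .
\]
Therefore
\[
2^{-k}\,|\ell Q^k(x-y)|\ge2-h(\ell)\ge\tfrac7{15}.
\]
Every vector in Table~\ref{tab:powers} has Euclidean length at most $\sqrt3$. Hence
\begin{equation}\label{eq:far}
|x-y|\ge\frac{7}{15\sqrt3}\,2^k>\frac{2^k}{4}\qquad(v\notin U).
\end{equation}

For $v\in V\cup V'$ we list the offsets \eqref{eq:childoffset} that lie in $U$. By symmetry one sign of $v$ suffices.
\[
\begin{array}{ccl}
\toprule
v & Av & U\cap\big(Av+\{-1,0,1\}^3\big)\\
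\midrule
(1,1,-1) & (-2,-2,0) & (-1,-1,1)\\
(1,-1,1) & (-2,2,2) & (-1,1,1),\ (-2,1,1),\ (-3,1,1)\\
(-1,1,1) & (-2,2,-2) & (-1,1,-1)\\
(2,0,-1) & (-2,-2,2) & (-1,-1,1)\\
\midrule
(2,-1,0) & (-2,0,3) & \text{none}\\
(2,-1,-1) & (0,-2,3) & \text{none}\\
(3,-1,-1) & (-2,-2,4) & \text{none}\\
\bottomrule
\end{array}
\]
In the first row, an offset $u\in U$ must have $u_2=-1$, and then $u_1+u_3\ge0$ forces $u_1=-1$ and $u_3=1$. In the next three rows, $u_2$ and $u_3$ are forced by $|u_2|,|u_3|\le1$, and the bound on the sum selects $u_1$. In the last three rows, $u_3\ge2$.

If $v\in V'$ and $k\ge1$, all child offsets lie outside $U$. Applying \eqref{eq:far} at height $k-1$ gives $|x-y|\ge2^k/8$. For $k=0$ the bound is trivial. This proves (i).

In each of the first four rows, no listed offset is in $S_{12}$ and exactly one is in $V$. That one differs from $Av$ by a vector in $\{-1,1\}^3$. Such a vector can be written as $d-d'$ in only one way. This proves (ii).
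\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Part (a) follows from \eqref{eq:norms} and \eqref{eq:cluster}. Part (b) is Lemma~\ref{lem:halving} applied three times. For (c), put $p=\lceil\log_2(m/\epsilon)\rceil$. A row has at most $m$ entries, so it suffices to approximate each entry to within $2^{-p}$.

\medskip\noindent\textbf{Case (i)} (\emph{the offset lies outside $S_{12}\cup V$}). We show that, at every height $j\ge0$, such a block has an approximation of rank at most $C(p+1)^2$ with entrywise error at most $2^{-p}$.

For $j\le5$ the block has at most $8^5$ columns, and we keep it exactly. Let $j\ge6$. By Lemma~\ref{lem:geometry}(i), sources and targets are at distance at least $2^j/8-\sqrt3\ge2^j/16$. By part (a), the sources lie in a cube of side $4\cdot2^j$. Divide it into $256^3$ cubes of side $2^j/64$, whose circumradius is $\rho=\sqrt3\,2^j/128$. If one of these small cubes contains a source, its centre is at distance at least $2^j/16-\rho\ge3\rho$ from all targets. Apply Lemma~\ref{lem:multipole} with $r=3\rho$ to each small cube. Since $2\rho\ge1$, the error in each entry is at most $2^{-p}$. The total rank is at most $256^3(p+1)^2$.

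\medskip\noindent\textbf{Case (ii)} (\emph{the offset lies in $V$}). By Lemma~\ref{lem:geometry}(ii), the block splits into $63$ blocks covered by Case~(i) and one block of height $k-1$ with offset in $V$. Repeat the splitting on that block. After $k$ steps we have $63k$ disjoint blocks covered by Case~(i), and at most one further entry, which we keep exactly. The entrywise error is at most $2^{-p}$, and the rank is at most $63k\,C(p+1)^2+1$. Since $k=\log_8m$, this proves (c). \qed

\section{Rank growth forced by smaller stencils}\label{sec:lower}

The proof of Theorem~\ref{thm:lower} has two parts. We first show that many touching cells force a large rank, whatever the shape of the clusters. We then show that a small stencil forces many touching cells into admissible pairs.

\subsection{Contacts force rank}

\begin{lemma}\label{lem:contact}
Let $X,Y$ be disjoint finite sets of occupied cells. Suppose that $J$ cells of $X$ each touch a cell of $Y$. Then $r_\epsilon(X,Y)\ge10^{-6}J$ for every $\epsilon\le1/20$.
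\end{lemma}

\begin{proof}
At most $81^3$ cells hold a particle at distance less than $40$ from a given particle. So a greedy choice among the $J$ cells gives particles $\xi_1,\dots,\xi_r$, with $r\ge J/81^3$, whose mutual distances $d_{ij}$ are at least $40$. For each $i$ choose a particle $\eta_i$ of $Y$ in a touching cell. Then $|\xi_i-\eta_i|\le2\sqrt3<4$, and the $\eta_i$ are distinct.

Let $B_{ij}=1/|\xi_i-\eta_j|$, which defines an $r\times r$ submatrix of $K(X,Y)$. We compare it with the symmetric matrix $W$ given by
\[
W_{ii}=B_{ii}\ge\tfrac14,\qquad W_{ij}=1/d_{ij}\quad(i\ne j).
\]
We bound $W$ from below by Onsager's smearing argument \cite{Onsager}. Spread a unit charge uniformly over the sphere of radius $20$ about each $\xi_i$. By Newton's theorem, the matrix of Coulomb energies of these charges has off-diagonal entries $1/d_{ij}$ and diagonal entries $1/20$. It is positive semidefinite, because the Coulomb kernel is. Hence all eigenvalues of $W$ are at least $\frac14-\frac1{20}=\frac15$.

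For $i\ne j$,
\[
|B_{ij}-W_{ij}|\le\frac{4}{d_{ij}(d_{ij}-4)}\le\frac5{d_{ij}^2}.
\]
The open balls of radius $20$ about the $\xi_j$ are disjoint. So, for $t\ge40$, at most $(3t/40)^3$ indices $j$ satisfy $d_{ij}\le t$. It follows that
\[
\sum_j|B_{ij}-W_{ij}|^2\le25\int_{40}^\infty4t^{-5}\Big(\frac{3t}{40}\Big)^3dt=\frac{2700}{40^4}<\frac1{400}.
\]

Let $\tilde K$ approximate $K(X,Y)$ with row sums of the error at most $1/20$, and let $\tilde B$ be its submatrix corresponding to $B$. Every row of $W-\tilde B$ has Euclidean norm at most $1/10$. The Eckart--Young theorem gives
\[
\frac{r-\operatorname{rank}\tilde B}{25}\le\|W-\tilde B\|_F^2\le\frac r{100}.
\]
Thus $\operatorname{rank}\tilde K\ge\operatorname{rank}\tilde B\ge3r/4\ge10^{-6}J$.
\end{proof}

In particular, the ranks across edges and faces of cubes do grow at least like $m^{1/3}$ and $m^{2/3}$. So the cubic octree needs all $18$ of its neighbours.

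\subsection{Small stencils force contacts}

The number twelve comes from the next lemma. Incidence counts of this kind also arise for presentations of free abelian groups by relations of length three; compare \cite{FS}.

\begin{lemma}\label{lem:planes}
Let $S$ be a stencil with fewer than $12$ neighbours. There is a unit vector $\omega$ such that $\det(\omega,u,v)=0$ whenever $u$, $v$ and $u-v$ all belong to $S$.
\end{lemma}

\begin{proof}
Since $S=-S$, its nonzero elements lie on at most five lines through the origin. Call a plane \emph{rich} if it is spanned by vectors $u,v\in S$ with $u-v\in S$. A rich plane contains at least three of these lines, and two distinct rich planes share at most one. Three distinct rich planes would therefore need at least $3+3+3-3=6$ lines. So there are at most two rich planes, and we can choose $\omega$ lying in all of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
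Passing to a submatrix cannot increase $r_\epsilon$. We may therefore assume that $M=\lceil15\kappa n\rceil$, so that $R=M/n$ lies between $15\kappa$ and $16\kappa$.

Triangulate $[0,M]^3$ in the standard way, with six tetrahedra around the main diagonal of each unit cube. The vertex set is $\Omega$, and every edge joins two touching cells. Each grid line is a path of edges, and each grid plane is a union of triangles. Call an edge $\{x,y\}$ \emph{bad} if $f(x)-f(y)\notin S$. Extend $f$ to a map $F:[0,M]^3\to\R^3$ that is affine on each tetrahedron. By convexity,
\begin{equation}\label{eq:near}
|F(z)-z/n|\le\kappa\qquad(z\in[0,M]^3).
\end{equation}

The labels in use lie within distance $\kappa$ of $[0,R]^3$ and are at least $1/\kappa$ apart. So there are at most $C\kappa^6$ of them. Suppose that there are $J$ bad edges with no common endpoints. Then at least $J/(C^2\kappa^{12})$ of them join the same admissible pair of clusters, and Lemma~\ref{lem:contact} applies to that pair. It therefore suffices to find $n^2$ such edges for (a), $n$ such edges for (b), and one bad edge for (c).

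\medskip\noindent\textbf{Case (i)} (\emph{fewer than $6$ neighbours}). The stencil has at most two pairs $\pm v$ of nonzero elements, so it is orthogonal to a unit vector $\omega$. Choose $i$ with $|\omega_i|\ge1/\sqrt3$. By \eqref{eq:near}, the values of $\omega\cdot f$ at the two ends of a grid line parallel to $e_i$ differ by at least $R/\sqrt3-2\kappa>0$. But $\omega\cdot f$ is constant along every edge that is not bad. So each of the $(M+1)^2$ disjoint lines contains a bad edge.

\medskip\noindent\textbf{Case (ii)} (\emph{fewer than $12$ neighbours}). Take $\omega$ from Lemma~\ref{lem:planes} and choose $i$ with $|\omega_i|\ge1/\sqrt3$. Let
\[
\pi z=z-(z_i/\omega_i)\,\omega
\]
be the projection along $\omega$ onto the coordinate plane $E=\{z_i=0\}$. Its norm is less than $3$. Fix $t\in\{0,\dots,M\}$. For $w\in[0,R]^2\subset E$, put
\[
G(w)=\pi F(nw+te_i)-\pi(te_i/n).
\]
By \eqref{eq:near}, $|G(w)-w|\le3\kappa<R/2$. By Lemma~\ref{lem:brouwer}, the image of $G$ has positive area. So some triangle $\{x,y,z\}$ in the plane $z_i=t$ is mapped by $\pi F$ onto a nondegenerate triangle.

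Put $u=f(y)-f(x)$ and $v=f(z)-f(x)$. Since $\pi u$ and $\pi v$ are independent, $\det(\omega,u,v)\ne0$. By the choice of $\omega$, one of $u$, $v$, $u-v$ lies outside $S$. Thus each of the $M+1$ disjoint planes contains a bad edge.

\medskip\noindent\textbf{Case (iii)} (\emph{fewer than $14$ neighbours}). The number of neighbours is even, so it is at most $12$. Suppose that no edge is bad. By \eqref{eq:near} and Lemma~\ref{lem:brouwer}, the image of $F$ contains a cube of side $R-2\kappa\ge13\kappa$. In particular, some tetrahedron has affinely independent labels $p_0,\dots,p_3$. The twelve vectors $p_i-p_j$, $i\ne j$, are distinct and belong to $S$. They are therefore all the nonzero elements of $S$. By \eqref{eq:near}, each has length at most $2\kappa+\sqrt3/n\le4\kappa$.

Use affine coordinates with origin $p_0$ and basis $p_1-p_0,\ p_2-p_0,\ p_3-p_0$. In these coordinates $S=S_{12}$. All labels have integer coordinates, because the triangulation is connected and has no bad edge.

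We claim that $F$ omits every point $w\in\Z^3+(\frac12,\frac12,\frac12)$. After an integer translation we may take $w=(\frac12,\frac12,\frac12)$. Suppose that $w$ is a convex combination of the labels of one tetrahedron. Consider the three coordinates and their sum. Each of these four forms is integer-valued on the labels and varies by at most $1$ among them, and each takes a half-integer value at $w$. Hence the labels lie in $\{0,1\}^3$ and have coordinate sum $1$ or $2$. These six points are the vertices of an octahedron with centre $w$. Opposite vertices differ by a vector with three nonzero entries, which is not in $S_{12}$. So the labels contain no opposite pair and lie on one face of the octahedron. No face contains the centre, which proves the claim.

Every point of $\R^3$ lies within Euclidean distance $\frac12\sum_{i=1}^3|p_i-p_0|\le6\kappa$ of an omitted point. This is impossible, since the image of $F$ contains a cube of side $13\kappa$.
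\end{proof}

\section{The hierarchical matrix}\label{sec:matrix}

\subsection{Interaction lists and matrix-vector product}

On the twisted octree, call two clusters of equal height admissible when their offset is not in $S_{12}$. The interaction list of a cluster with label $a$ is
\[
\mathcal I(a)=\big(A(P(a)+S_{12})+\{0,1\}^3\big)\setminus(a+S_{12}).
\]
The first set has $8\cdot13$ elements. By Theorem~\ref{thm:upper}(b) it contains $a+S_{12}$. Hence $|\mathcal I(a)|=91$. In general, an octree with nested near fields and $s$ neighbours on every level has lists of length $7(s+1)$. So Theorem~\ref{thm:lower} shows that $91$ is also minimal for such octrees with polylogarithmic ranks.

Suppose that $N$ particles lie in a cube of $\Oh(N)$ cells, with at most one in each cell. The matrix is assembled as follows.
\begin{enumerate}
\item Fix a leaf height $k_0$. Compute the ancestors of the occupied cells by \eqref{eq:parent}, up to the least height $L$ at which $2^L$ exceeds the side of the cube. By Theorem~\ref{thm:upper}(a), only $\Oh(1)$ clusters of height $L$ are occupied.
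\item Compress the admissible pairs of height $L$. At each height $k_0\le k<L$, compress the pairs $(a,b)$ with $b\in\mathcal I(a)$.
\item Keep the pairs of height $k_0$ with $a-b\in S_{12}$ as dense blocks.
\end{enumerate}
By Theorem~\ref{thm:upper}(b), these blocks partition the matrix. At each height, a particle belongs to the rows or columns of $\Oh(1)$ blocks. Now use the entrywise accuracy $\epsilon/N$ in the proof of Theorem~\ref{thm:upper}(c), with $\epsilon\le1/2$. All potentials are then accurate to $\epsilon$ for charges of modulus at most $1$. The storage and the cost of a matrix-vector product are $\Oh(N\log^2N\,\log^2(N/\epsilon))$.

\begin{corollary}\label{cor:binary}
The twisted octree refines to a binary tree with $12$ neighbours and an interaction list of length $13$ on every level. The rank bound $C\log m\,\log^2(m/\epsilon)$ of Theorem~\ref{thm:upper} holds for its admissible pairs of clusters with $m\ge8$ cells.
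\end{corollary}

\begin{proof}
Use $\phi_1,\phi_2,\psi$ cyclically as parent maps, with the stencil $S_{12}$ on every level. By Lemma~\ref{lem:halving}, the list has $2\cdot13-13=13$ elements. By the same lemma, the children of an admissible pair are admissible. So an admissible pair on an intermediate level splits into at most $16$ admissible pairs of the twisted octree, and Theorem~\ref{thm:upper}(c) applies to each.
\end{proof}

\begin{table}[ht]
\centering
\caption{Blocks per interior cluster for different octree formats}\label{tab:counts}
\begin{tabular}{lcc}
\toprule
Format & Dense blocks per leaf & Interaction list\\
\midrule
Cubes, strong admissibility & $27$ & $189$\\
Cubes, HODLR3D \cite{KGA} & $19$ & $133$\\
Proposition~\ref{prop:strong} with $d=3$ & $15$ & $105$\\
Twisted octree & $13$ & $91$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:counts} compares the block counts.

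\subsection{Fourteen neighbours, and higher dimensions}\label{sec:fourteen}

It remains to see that the threshold $14$ is attained. This follows from \cite[Theorem~1.5]{TZ}, applied to the tile with characteristic polynomial $x^3+2x^2+4x+8$, whose roots all have modulus $2$. We include a direct proof because it is short and works in every dimension. Define
\[
A_d(z_1,\dots,z_d)=\Big(-\sum_{i=1}^d2^iz_i,\ z_1,\dots,z_{d-1}\Big),
\]
and let the children of $a\in\Z^d$ be the points $A_da+je_1$, $0\le j<2^d$. Every point has exactly one parent, by division with remainder by $2^d$.

\begin{proposition}\label{prop:strong}
This $2^d$-tree has a stencil $S$ with at most $2^{d+1}-2$ neighbours such that labels with offset in $S$ have parents with offset in $S$. Clusters of height $k$ have diameter at most $C_d2^k$, and those with offset outside $S$ are at distance at least $c_d2^k$. The constants $C_d,c_d>0$ depend only on $d$.
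\end{proposition}

\begin{proof}
The eigenvalues of $A_d$ are the $d$ numbers $2\zeta$ with $\zeta^{d+1}=1$ and $\zeta\ne1$. So $(A_d/2)^{d+1}=I$, which gives the diameter bound. Let
\[
Z=\Big\{\sum_{j\ge1}\delta_jA_d^{-j}e_1:\ \delta_j\in\Z,\ |\delta_j|<2^d\Big\},\qquad S=Z\cap\Z^d .
\]
The set $Z$ is compact and symmetric. If a child offset $u=A_dv+\delta e_1$ lies in $Z$, then so does $v=A_d^{-1}(u-\delta e_1)$. This is the assertion about parents. For cells $x,y$ of two clusters of height $k$ with offset $v$, we have $A_d^{-k}(x-y)\in v+Z$. Integer points outside $Z$ have distance from $Z$ bounded below. This gives the separation.

To count $S$, let $v=(z_1,\dots,z_d)\in S$. Then $A_dv-\delta_1e_1=(z_0,\dots,z_{d-1})$ also lies in $S$. Continuing in this way gives a bounded integer sequence $(z_t)_{t\le d}$ such that
\[
\sigma_t=\sum_{i=0}^d2^iz_{t+i}\quad\text{satisfies}\quad|\sigma_t|\le2^d-1\qquad(t\le0).
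\]
For $t\le-1$ we have $2^{d+1}z_{t+d+1}=z_t+2\sigma_{t+1}-\sigma_t$. Taking suprema gives
\[
(2^{d+1}-1)\sup_t|z_t|\le3(2^d-1),
\]
so every $z_t$ lies in $\{-1,0,1\}$.

Suppose that $z_{t'}=z_t\ne0$ for some $1\le t'<t\le d$, with only zeros between them. With $j=d-(t-t')$, we get $|\sigma_{t-d}|\ge2^d+2^j-(2^j-1)>2^d$, a contradiction. So the nonzero entries of $v$ alternate in sign. A nonzero $v\in S$ is therefore determined by its support and one sign, which leaves at most $2(2^d-1)$ possibilities.
\end{proof}

For every $d\ge3$, the number $2^{d+1}-2$ is smaller than the $3^d-2^d-1$ neighbours of the cubic weak admissibility condition \cite{KKA,KA}. For $d=4$ the two numbers are $30$ and $64$. We make no claim about how $C_d/c_d$ grows with $d$.

\section{Conclusions}

The $18$ uncompressed neighbours of HODLR3D are forced by the use of cubes. On a twisted octree the same rank bound for the Laplace kernel holds with $12$ neighbours, and no shape-regular stencil format does better on quasi-uniform particles. Strong admissibility cannot go below $14$ in this class. Thus the idea of \cite{KGA}, to compress clusters that meet at a vertex, is needed to reach the optimum.

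Three limitations should be noted. First, the separation constants of Lemma~\ref{lem:geometry} are worse than those for cubes, and we have run no numerical experiments. Whether the smaller number of blocks outweighs larger individual ranks in practice remains to be tested. Second, Theorem~\ref{thm:lower} uses an absolute tolerance. It makes no statement about tolerances relative to the norm of each block. Third, Theorem~\ref{thm:lower} assumes one stencil for all clusters of a level. It does not cover trees with several kinds of cluster and different neighbour patterns, such as trees of tetrahedra. We also do not know the smallest stencil with polylogarithmic ranks in dimension four or higher.

\end{document}
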